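# BEYOND f-DIVERGENCES: WHEN CAN A LOSS MOVE EVERY PROBABILITY TOWARD THE TEACHER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study of on-policy distillation shows that no smooth f-divergence moves every token's probability toward the teacher under logit gradient flow. We ask what happens when the loss is arbitrary. For independently trained logits, the obstruction disappears. The exponential loss of multi-class AdaBoost moves the student along the straight segment to the teacher, and a convex dilogarithm loss does so exactly in finite steps. For students whose logits are linear in the parameters, with a positive definite kernel and at least five tokens, we prove a dichotomy. If the kernel is diagonal up to logit shifts, every teacher has a smooth monotone loss. Otherwise, almost no teacher has a $C^2$ one. We then construct teachers for which *every differentiable loss* stalls or moves some probability strictly the wrong way. For $V\ge4$ tokens, one shared parameter that perturbs the kernel by $O(V^{-1/2})$ suffices. So does a frozen Gaussian output embedding of width $\log V\ll d\ll V$, with high probability. For probabilities of whole responses, a tabular student with three tokens and length two suffices. For these teachers, monotone update fields exist, but none is a gradient.

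## 1 INTRODUCTION

On-policy distillation (OPD) trains a student on its own generations by comparing its predictions with a teacher's (Agarwal et al., 2024). The comparison is usually an f-divergence, although objectives outside this family are also used (Kim et al., 2026). Whichever is chosen, one would like probabilities that are too high to fall and probabilities that are too low to rise.

Anonymous (2026, Proposition 3) shows that no smooth, strictly convex f-divergence guarantees this on three or more tokens, and attributes the failure to Softmax coupling. That work therefore studies the signs of the logit updates. It proposes m-RKL, a sign-aligned field that is not the gradient of any loss. Other analyses find unwanted probability movement for particular objectives, caused by shared parameters (Ren & Sutherland, 2025; Razin et al., 2025; Hong et al., 2026) or by sequence-level reverse KL (Strauss et al., 2026). None of these results excludes a better objective. This leaves a basic question: *for which students does some loss move every probability toward the teacher, and when is a non-conservative field unavoidable?*

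Changing the optimizer is a known solution, since the natural gradient flow of forward KL follows a straight line in the simplex (Fujiwara & Amari, 1995; Datar & Ay, 2025). Reparametrization can likewise turn gradient flow into mirror flow (Amid & Warmuth, 2020; Li et al., 2022). We keep the student and the optimizer fixed and vary only the loss. Softmax coupling alone then turns out to be harmless, while parameter sharing and autoregressive factorization can each defeat all losses. Our contributions are as follows:

- For independent logits, with any fixed positive diagonal preconditioner, we give convex losses that move every token toward the teacher in continuous time and in finite steps (Theorems 1 and 2).
- For $V\ge5$, we determine exactly which constant positive definite kernels admit a monotone $C^2$ loss for every teacher (Theorem 3).
- For a rank-one kernel perturbation and for Gaussian embeddings, we construct teachers that defeat every differentiable loss (Theorem 4).
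- We do the same for response probabilities of tabular autoregressive students with $V\ge3$ and length at least two (Theorem 5).

## 2 PRELIMINARIES

### 2.1 Students, Losses, and Probability Monotonicity

A *student* is a real-analytic map from parameters $\theta\in\mathbb R^m$ to strictly positive distributions $q(\theta)$ on a finite set of outcomes. A *teacher* is a strictly positive distribution $p$ on that set. The outcomes are the tokens $1,\dots,V$, except in Theorem 5, where they are responses. An outcome $x$ is *under-allocated*, *tied*, or *over-allocated* if $q_x<p_x$, $q_x=p_x$, or $q_x>p_x$, respectively.

A *loss* is any differentiable function $\mathcal L(\theta)$. It may be designed with full knowledge of the teacher and the student. The flow $\dot\theta=-\nabla\mathcal L$ has probability velocities $\dot q_x=-\langle\nabla q_x,\nabla\mathcal L\rangle$.

**Definition 1 (Probability Monotonicity).** A loss is *monotone* for $p$ if
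$$\operatorname{sign}(\dot q_x)=\operatorname{sign}(p_x-q_x)\qquad\text{for all }x\text{ and }\theta. \tag{1}$$
A teacher is *obstructed* if every loss has a parameter value at which either *i)* $(p_x-q_x)\dot q_x<0$ for some $x$, or *ii)* $\dot q=0$ although $q\ne p$.

Eq. (1) is the centered criterion of Anonymous (2026). An obstructed teacher has no monotone loss, even if the requirement on tied outcomes is dropped.

### 2.2 Linear Logits and Their Kernel

A *linear-logit student* has $q=\operatorname{softmax}(z)$ and $z=J\theta$, with positive definite *kernel* $K=JJ^\top$. A loss of the logits then gives $\dot z=-K\nabla_z\mathcal L$, so $K$ can also be read as a fixed preconditioner. Anonymous (2026) treats $K=I$. As in Lemma 2 of that work, $\dot z=-G$ implies
$$\dot q_k=q_k\big(\mathbb E_q[G]-G_k\big),\qquad\text{i.e.,}\qquad \dot q=-FG,\quad F=\operatorname{diag}(q)-qq^\top. \tag{2}$$
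A vector is *zero-sum* if it is orthogonal to $\mathbf 1$. The matrix $F$ annihilates $\mathbf 1$ and is invertible on zero-sum vectors. We write $e_k$ for the standard basis vectors.

## 3 METHODOLOGY

We first construct monotone losses, then classify the kernels that allow smooth ones, and finally turn to arbitrary differentiable losses.

### 3.1 Independent Logits: The Exponential Loss Is Monotone

Let $K=D=\operatorname{diag}(d_1,\dots,d_V)$ with $d_k>0$. Put $w_k=d_k^{-1}/\sum_jd_j^{-1}$ and $\rho(q)=\prod_kq_k^{w_k}$, and define
$$\mathcal L_{\exp}(z)=\sum_k\frac{p_k}{d_k}\exp\big(\langle w,z\rangle-z_k\big). \tag{3}$$
For $D=I$ this is, up to scaling the logits, the multi-class exponential loss of Zhu et al. (2009). It is a known proper scoring rule (Tan & Zhang, 2020). Our interest is in its gradient flow.

**Theorem 1 (Monotonicity of the Exponential Loss).** *For $K=D$ and every teacher, the convex loss $\mathcal L_{\exp}$ satisfies*
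$$\dot q=\rho(q)\,(p-q), \tag{4}$$
*and is therefore monotone. Conversely, let $K=I$ and $V\ge3$, and let $\ell_1,\dots,\ell_V$ be shift-invariant $C^2$ functions that do not depend on $p$. If $\sum_kp_k\ell_k(z)$ is monotone for every $p$, then it equals $c\,\mathcal L_{\exp}$ plus a term independent of $z$, for some $c>0$.*

*Proof.* Since $\sum_kw_k=1$, we have $\exp(\langle w,z\rangle-z_k)=\rho(q)/q_k$. Hence
$$d_k\,\partial_k\mathcal L_{\exp}=-\rho(q)\frac{p_k}{q_k}+d_kw_k\,\mathcal L_{\exp}. \tag{5}$$
The last term does not depend on $k$, so Eq. (2) gives Eq. (4). The converse is proved in Appendix A.1. □

The result applies directly to token-level OPD of a tabular student when sampling is not differentiated. There, the expected gradient at each prefix is only multiplied by the positive probability of visiting that prefix.

### 3.2 Finite Steps: An Exact Mixture Update

Eq. (4) concerns infinitesimal steps. A different convex loss handles finite ones. For $\gamma>0$, define
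$$h(x)=\gamma x+\int_x^\infty\log(1+e^{-t})\,dt,\qquad \mathcal L_\gamma(z)=\min_{s\in\mathbb R}\sum_k\frac{h(z_k-\log p_k-s)}{d_k}. \tag{6}$$
The integral is the dilogarithm $-\mathrm{Li}_2(-e^{-x})$.

**Theorem 2 (Monotonicity at Every Step).** *The loss $\mathcal L_\gamma$ is smooth, convex and shift-invariant. Each step $z^{n+1}=z^n-D\nabla\mathcal L_\gamma(z^n)$ preserves $\langle w,z\rangle$, lowers no logit by more than $\gamma$, and satisfies*
$$q^{n+1}=(1-a_n)q^n+a_np\qquad\text{for some }a_n\in(0,1).$$
*With $B=\max_k|\log(q^0_k/p_k)|$, every token obeys $|q_k^n-p_k|\le e^{2B-\gamma n}\,|q^0_k-p_k|$.*

See Appendix A.2 for the proof. The parameter $\gamma$ acts as a step size, and no value of it causes a token to overshoot. The resulting update is the mixture step familiar from conservative policy iteration (Kakade & Langford, 2002), here obtained by gradient descent on a fixed loss.

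### 3.3 General Kernels: A Dichotomy for Smooth Losses

Call $K$ *essentially diagonal* if there are real numbers $d_k$ with $y^\top Ky=\sum_kd_ky_k^2$ for all zero-sum $y$. Every kernel is essentially diagonal when $V\le3$. For larger $V$, these forms occupy only $V$ of the $V(V-1)/2$ available dimensions.

**Theorem 3 (Kernel Dichotomy).** *Consider a linear-logit student with kernel $K$.*

*i) If $K$ is essentially diagonal, every teacher has a real-analytic monotone loss.*

*ii) If $K$ is not essentially diagonal and $V\ge5$, then Lebesgue-almost every teacher has no monotone $C^2$ loss. This holds even if Eq. (1) is required only for $q$ in an arbitrarily small neighborhood of $p$.*

The proof is in Appendix A.3. A monotone flow must keep each tied token tied. When three tokens are tied together, this requirement and the symmetry of the Hessian constrain $K$.

### 3.4 Shared Parameters: No Differentiable Loss Suffices

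Theorem 3 uses second derivatives and exact ties, so one might hope to escape it with a rougher loss. Our next argument uses neither. It adapts the cycle argument by which revealed-preference theory rules out utility functions (see Hurwicz & Richter, 1979).

Consider a path $\theta(s)$. A vector $R$ is a *certificate* at $s$ if
$$\theta'(s)=\sum_xR_x\nabla q_x,\qquad R_x\ge R_{\tilde x}\ \text{ whenever }q_x<p_x\text{ and }q_{\tilde x}>p_{\tilde x}. \tag{7}$$
It is *strict* if all these inequalities are strict.

**Lemma 1 (Loop Obstruction).** *Let a closed path consist of finitely many real-analytic arcs, with no outcome tied at their endpoints. Suppose that it has a certificate at every point without ties, and that these certificates are strict on one arc. Then the teacher is obstructed.*

*Proof.* By analyticity, ties occur at only finitely many $s$. Suppose a loss has $(p_x-q_x)\dot q_x\ge0$ for all $x$ along the path. At a point without ties, choose $\lambda$ between the values of $R$ on over-allocated outcomes and its values on under-allocated outcomes. Since $\sum_x\dot q_x=0$,
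$$\frac{d}{ds}\mathcal L(\theta(s))=-\sum_x(R_x-\lambda)\dot q_x\le0,$$
because every summand is nonnegative. By the mean value theorem, $\mathcal L$ is non-increasing along the path. The path is closed, so $\mathcal L$ is constant on it and every summand vanishes. On the strict arc we may take $\lambda$ different from every $R_x$, which forces $\dot q=0$. □

**Theorem 4 (Obstruction from Shared Parameters).** *Each of the following students has an obstructed teacher.*

*i) For any $V\ge4$, the student $z=b+\phi u$ with trainable $b\in\mathbb R^V$ and $\phi\in\mathbb R$, for an explicit vector $u$. Its kernel $K=I+uu^\top$ satisfies $\|K-I\|_2=10/\sqrt{\lfloor V/2\rfloor-1}$.*

*ii) With probability tending to one, the student $z=b+W\phi/\sqrt d$ with trainable $b\in\mathbb R^V$ and $\phi\in\mathbb R^d$. Here $W$ is a frozen $V\times d$ matrix of independent standard Gaussians, and $V\to\infty$ with $d/\log V\to\infty$ and $d/V\to0$.*

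Appendices A.4 and A.5 give the proof. The bound $V\ge4$ is sharp by Theorem 3(i). Both students can represent every teacher exactly, so the failure is unrelated to capacity.

### 3.5 Whole Responses: Length Two Is Already Obstructed

A *tabular autoregressive student* has a separate trainable logit vector at every prefix. Theorem 1 makes all of its next-token probabilities monotone. We now take the outcomes to be its $V^H$ responses of length $H$.

**Theorem 5 (Obstruction from Autoregression).** *For every $V\ge3$ and $H\ge2$, the tabular autoregressive student has an obstructed teacher.*

The proof is in Appendix A.6. The bound $H\ge2$ is sharp by Theorem 1. Strauss et al. (2026) show that sequence-level reverse KL can push a tabular student toward tokens that the teacher finds improbable. Theorem 5 shows that, for response probabilities, no change of loss can guarantee correct movement.

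In Theorems 4 and 5, the Jacobian of $q(\theta)$ maps onto the zero-sum vectors. Applying its pseudoinverse to $p-q$ gives an update field with $\dot q=p-q$. Fields satisfying Eq. (1) therefore exist for these teachers, and all of them are non-conservative.

## 4 A WORKED EXAMPLE

The smallest case of Theorem 4 can be checked by hand. Let $u=(2,-2,1,-1)$ and $K=I+uu^\top$. Let $p_3=p_4=e^{-53}$ and $p_1=p_2=\frac12-e^{-53}$.

For any linear-logit student, $\nabla q_k=q_kJ^\top(e_k-q)$. A path $\theta=J^\top y$ with $y$ zero-sum has logits $Ky$, and it satisfies the equality in Eq. (7) with
$$R_k=y_k'/q_k. \tag{8}$$
Take the quadrilateral in Table 1.

Table 1: A closed path that obstructs every differentiable loss.

| Vertex | $y$ | Logits $Ky$ |
|---|---|---|
| $P$ | $(-2,2,11,-11)$ | $(26,-26,25,-25)$ |
| $Q$ | $(-1,15,4,-18)$ | $(-21,35,-6,-8)$ |
| $\tilde P$ | $(2,-2,-11,11)$ | $(-26,26,-25,25)$ |
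| $\tilde Q$ | $(15,-1,-18,4)$ | $(35,-21,-8,-6)$ |

Throughout the loop, $q_3,q_4\ge e^{-51}/4$. Thus tokens 3 and 4 are over-allocated, and at most one of tokens 1 and 2 is.

**From $P$ to $Q$.** Here $y'=(1,13,-7,-7)$, so $R_1,R_2>0>R_3,R_4$. If token 1 is over-allocated, then $q_2<q_1$ and $R_2>R_1$. If token 2 is over-allocated, then $z_2-z_1=108s-52>0$, so $z_3-z_1=16s-1>6$. Hence $R_1>e^6>39>R_2$.

**From $Q$ to $\tilde P$.** Here $y'=(3,-17,-15,29)$ and $q_2>0.7$, so only token 1 is under-allocated. Since $z_4-z_1\ge13$, the entry $R_1$ is strictly the largest.

The other two sides follow by swapping $1\leftrightarrow2$ and $3\leftrightarrow4$. Lemma 1 applies.

## 5 CONCLUSION

The existence of a loss that moves every probability toward the teacher depends on how the student is parametrized. Independent logits admit explicit convex losses with this property. One weakly shared parameter, or a second token position when whole responses are scored, can rule out every differentiable loss.

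These results have limits. Our kernels are constant, so they do not cover adaptive optimizers or feature learning. The lower bounds concern gradient flow. The obstructed teachers have very small tail probabilities, and we do not bound the size of the violation. The classification in Theorem 3 is for $C^2$ losses and $V\ge5$, and we leave the classification for merely differentiable losses open. Finally, $\mathcal L_{\exp}$ weights tokens by $p_k/q_k$ and lacks the tail damping of reverse KL. We make no claim about its benchmark performance.

## A PROOFS OF STATEMENTS

### A.1 Proof of the Converse in Theorem 1

Write $\mathcal L_p=\sum_kp_k\ell_k$ and fix $z$. The velocity $\dot q_k$ is affine in $p$ and has the sign of $p_k-q_k$. It therefore equals $r_k(p_k-q_k)$ for some $r_k>0$ independent of $p$. Taking $p-q$ proportional to $e_i-e_j$ in $\sum_k\dot q_k=0$ gives $r_i=r_j$.

Both $\nabla\mathcal L_p$ and $\nabla\mathcal L_{\exp}$ are zero-sum. Eqs. (2) and (4) thus yield $\nabla\mathcal L_p=\mu(z)\nabla\mathcal L_{\exp}$, with $\mu>0$ independent of $p$. Choosing $p\ne q(z)$ shows that $\mu$ is $C^1$ near any $z$.

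Symmetry of the two Hessians forces $\nabla\mu$ and $\nabla\mathcal L_{\exp}$ to be linearly dependent for every $p$. By Eq. (4), the latter vectors span a space of dimension $V-1\ge2$ as $p$ varies. Hence $\nabla\mu=0$. □

### A.2 Proof of Theorem 2 (Monotonicity at Every Step)

We have $h'(x)=\gamma-\log(1+e^{-x})$ and $h''(x)=1/(1+e^x)>0$. As $h'$ ranges over $(-\infty,\gamma)$, the function $h$ is coercive. The minimizer $s(z)$ in Eq. (6) is therefore unique, and it is smooth by the implicit function theorem. Partial minimization preserves convexity, and $s$ absorbs any common shift of the logits.

Differentiation gives $d_k\partial_k\mathcal L_\gamma=h'(z_k-\log p_k-s)<\gamma$. Optimality of $s$ says that the $w$-weighted sum of these numbers is zero, so a step preserves $\langle w,z\rangle$. Explicitly,
$$z_k^{n+1}=\log\big(e^{z^n_k}+e^{s(z^n)}p_k\big)-\gamma,$$
which proves the mixture formula.

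Normalize $z^0=\log q^0$. By induction, $e^{z^n_k+\gamma n}=q_k^0+T_np_k$ for some $T_n\ge0$, so $q^n-p=(q^0-p)/(1+T_n)$. Taking $w$-weighted geometric means gives
$$(e^B+T_n)\rho(p)\ \ge\ \rho(q^0+T_np)\ =\ e^{\gamma n}\rho(q^0)\ \ge\ e^{\gamma n-B}\rho(p).$$
Consequently, $1+T_n\ge e^{-B}(e^B+T_n)\ge e^{\gamma n-2B}$. □

### A.3 Proof of Theorem 3 (Kernel Dichotomy)

**Step 1: Construct the Loss**

Let $K$ be essentially diagonal, and put $D=\operatorname{diag}(d_k)$. By polarization, $Ky-Dy$ is a multiple of $\mathbf 1$ for zero-sum $y$. A shift-invariant loss therefore has the same $\dot q$ under $K$ and under $D$.

Suppose no $d_k$ vanishes. Then $\sum_k1/d_k\ne0$, since otherwise $y_k=1/d_k$ would be a nonzero zero-sum vector with $y^\top Ky=0$. So Eq. (3) is defined, and Eqs. (4) and (5) hold whatever the signs of the $d_k$.

Otherwise, say $d_1=0$. For $k\ge2$, we have $d_k=(e_k-e_1)^\top K(e_k-e_1)>0$. Take
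$$\mathcal L=\sum_{k\ge2}\frac{p_ke^{z_1-z_k}+p_1(z_k-z_1)}{d_k}.$$
Then $d_k\partial_k\mathcal L=p_1-q_1p_k/q_k$ for every $k$, including $k=1$. Hence $\dot q=q_1(p-q)$. This proves (i).

**Step 2: Recognize Essentially Diagonal Kernels**

Suppose $V\ge3$ and
$$(e_j-e_k)^\top K(e_a-e_b)=0\qquad\text{for all distinct }j,k,a,b. \tag{9}$$
This is the classical condition for a simplex to be orthocentric (Edmonds et al., 2005). It makes $d_k=(e_k-e_i)^\top K(e_k-e_j)$ independent of the choice of distinct $i,j\ne k$. In the basis $(e_i-e_V)_{i<V}$, the Gram matrix of $K$ then has off-diagonal entries $d_V$ and diagonal entries $d_i+d_V$. The same is true of $\operatorname{diag}(d_k)$, so $K$ is essentially diagonal.

For (ii), we may thus fix distinct $j,k,a,b$ violating Eq. (9), together with a fifth token $l$. Put $v=K(e_a-e_b)$, so that $v_j\ne v_k$.

**Step 3: Differentiate Along the Ties**

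Suppose a $C^2$ loss is monotone near $p$. Restrict it to $\theta=J^\top K^{-1}z$. This gives a $C^2$ function $\mathcal L(z)$ whose field $G=K\nabla_z\mathcal L$ equals the original logit field $J\nabla_\theta\mathcal L$.

Let $n_i=e_i-q=\nabla_z\log q_i$. The function $\langle n_i,G\rangle=-\dot q_i/q_i$ vanishes on the hypersurface $\{q_i=p_i\}$. There its gradient is a multiple of the normal:
$$(\nabla^2\mathcal L)Kn_i+\dot q=\lambda_in_i. \tag{10}$$
Write $\Gamma_{jk}(q)=n_j^\top Kn_k$. Where $j$ and $k$ are both tied, pair Eq. (10) for $k$ with $Kn_j$, pair Eq. (10) for $j$ with $Kn_k$, and subtract. The Hessian terms cancel, leaving
$$(e_j-e_k)^\top K\dot q=(\lambda_k-\lambda_j)\Gamma_{jk}.$$

Take $q=p+t(e_a-e_b)$ for small $t\ne0$. Every token except $a$ and $b$ is tied, so $\dot q=c(e_a-e_b)$ with $c\ne0$. Hence $c(v_j-v_k)=(\lambda_k-\lambda_j)\Gamma_{jk}$, and likewise for $(k,l)$ and $(l,j)$. The three differences of multipliers sum to zero, so
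$$\Psi(q):=(v_j-v_k)\Gamma_{kl}\Gamma_{lj}+(v_k-v_l)\Gamma_{lj}\Gamma_{jk}+(v_l-v_j)\Gamma_{jk}\Gamma_{kl}=0.$$
Letting $t\to0$ gives $\Psi(p)=0$.

**Step 4: Show That the Constraint Is Nontrivial**

The polynomial $\Psi$ depends only on $K$ and the five chosen tokens. Give the affine hyperplane $\sum_iq_i=1$ the inner product $K$. Then $\{\Gamma_{jk}=0\}$ is the sphere with diameter $[e_j,e_k]$. The three such spheres have different centers, so some point of this one lies on neither of the others. At that point, $\Psi=(v_j-v_k)\Gamma_{kl}\Gamma_{lj}\neq0$. Thus $\Psi$ is a nonzero polynomial on the hyperplane, and its zero set has measure zero. □

### A.4 A Sufficient Condition for Obstruction

Call tokens 1 and 2 the *head* and the other tokens the *tail*. For $\{i,j\}=\{1,2\}$, define the open convex cone
$$C_{ij}=\{x\in\mathbb R^V: x_i>x_k>x_j\text{ for every tail token }k\}.$$

**Lemma 2 (Quadrilateral Criterion).** *A linear-logit student has an obstructed teacher if, for both orders $(i,j)$ of the head, the following hold.*

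*(A) Some probability vector $\nu$ supported on the tail has $K(e_j-\nu)\in C_{ji}$.*

*(B) Some zero-sum $y$ with $y_i<0<y_j$ has logits $x=Ky$ satisfying $x_i=\max_{\rm tail}x_k$ and $x_j\le\min_{\rm tail}x_k$.*

*Proof.* **Step 1: Choose the Vertices**

Fix an order $(i,j)$. Since $y^\top Ky>0$ and $y$ is zero-sum, $x$ is not constant, so $x_i>x_j$. Let $a$ be a tail token with $x_a=x_i$.

By (A), choose $S>0$ with $x+SK(e_j-\nu)\in C_{ji}$. Next put $\delta=e_j+\varepsilon e_i-(1+\varepsilon)\nu$ and $\xi=K\delta$, with $\varepsilon\in(0,1)$ so small that
$$\xi\in C_{ji},\qquad x+S\xi\in C_{ji},\qquad y_i+S\varepsilon<0.$$
The kernel maps zero-sum vectors isomorphically onto $\mathbb R^V/\mathbb R\mathbf 1$. For $\eta>0$, let $P$ be the zero-sum vector with $KP\equiv x+\eta(e_i-e_j)$ modulo $\mathbf 1$, and put $Q=P+S\delta$. As $\eta\to0$, we have $P\to y$. So for small $\eta$,
$$KP\in C_{ij},\qquad KQ\in C_{ji},\qquad P_j>0,\qquad Q_i<0.$$

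Along $X=K(P+s\delta)$, the inequality $X_j\ge X_i$ forces $s\ge(x_i-x_j)/(\xi_j-\xi_i)$. This lower bound is positive and independent of $\eta$. Also $X_a-X_i=s(\xi_a-\xi_i)-\eta$, with $\xi_a>\xi_i$. After decreasing $\eta$ if necessary,
$$X_j\ge X_i\quad\Longrightarrow\quad X_a-X_i\ge\eta. \tag{11}$$

Let $\tilde P,\tilde Q$ be the vertices obtained from the opposite order. Our loop is the quadrilateral $P\to Q\to\tilde P\to\tilde Q\to P$, scaled by a large factor $T$ and mapped to parameters by $J^\top$. We use Eq. (8), omitting the common factor $T$.

**Step 2: Choose the Teacher**

Fix $T$ large enough for Step 3, whose requirements do not depend on the teacher. Let $p_1=p_2=\pi\in(\frac13,\frac12)$, and spread the remaining mass evenly over the tail. By compactness, for $\pi$ close to $\frac12$ every tail token is over-allocated on the whole loop. At most one head token is then over-allocated. Avoiding finitely many values of $\pi$ excludes ties at the vertices.

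**Step 3: Verify the Certificates**

On $P\to Q$, we have $R_i=\varepsilon/q_i$ and $R_j=1/q_j$, while $R\le0$ on the tail. If $i$ is over-allocated, then $q_j<q_i$, so $R_j>R_i$. If $j$ is over-allocated, then $q_j>q_i$, and Eq. (11) gives $q_i\le e^{-T\eta}$. For large $T$, it follows that $R_i\ge\varepsilon e^{T\eta}>3>R_j$.

On $Q\to\tilde P$, the unscaled logits stay in a compact subset of $C_{ji}$. The inequalities defining that cone thus hold with some margin $\kappa>0$. For large $T$, we get $q_j>\frac12$, so $i$ is the only under-allocated token. The velocity $v=\tilde P-Q$ has $v_i>0$, and $q_k/q_i\ge e^{T\kappa}$ for all $k\ne i$. Hence $v_i/q_i>v_k/q_k$ for large $T$.

The other two sides are the same with $i$ and $j$ exchanged. Lemma 1 completes the proof. □

### A.5 Proof of Theorem 4 (Obstruction from Shared Parameters)

**Part (i).** Let $N=\lfloor V/2\rfloor-1$, $\alpha=2N^{-1/4}$ and $\beta=N^{-3/4}$. Set
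$$u=(\alpha,\,-\alpha,\,\beta\mathbf 1_N,\,-\beta\mathbf 1_N),$$
appending a zero coordinate to all vectors if $V$ is odd. Then $\|u\|^2=10/\sqrt N$ and $\alpha(\alpha-\beta)\ge\beta(\alpha-\beta)\ge1/N$. By symmetry it suffices to check Lemma 2 for $(i,j)=(1,2)$.

For (A), let $\nu$ be uniform on the $2N$ tail tokens with $u_k\ne0$. Then $K(e_2-\nu)=e_2-\nu-\alpha u$. Its head entries are $-\alpha^2$ and $1+\alpha^2$. Its tail entries lie in $[-\alpha\beta-\frac1{2N},\,\alpha\beta]$, which is strictly between them.

For (B), let
$$y=(-m,\,m,\,\mathbf 1_N,\,-\mathbf 1_N),\qquad m=\frac{2N\beta(\alpha-\beta)-1}{1+2\alpha(\alpha-\beta)}>0.$$
The number $c=\langle u,y\rangle=2N\beta-2m\alpha$ satisfies $(\alpha-\beta)c=1+m$. So $c>0$ and $Ky=(1+\beta c)(1,-1,\mathbf 1_N,-\mathbf 1_N)$, as required.

**Part (ii).** Here $K=I+WW^\top/d$. Let $W_k$ denote the rows of $W$, and let $\tau=\sqrt{d\log V}=o(d)$. All estimates below hold with probability tending to one, uniformly over tokens.

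**Step 1: Select the Head**

Chi-square and Gaussian tail bounds, with a union bound, give $\|W_k\|^2=(1+o(1))d$ and $|\langle W_j,W_k\rangle|\le3\tau$ for $j\ne k$.

Condition on a row $W_j$ with $\|W_j\|^2\le1.01d$. The events $\langle W_j,W_k\rangle\le-1.8\tau$ are then independent over $k\ne j$, each with probability at most $V^{-1.6}$. A union bound over triples shows that no token has two such partners.

Now consider the events that the cosine between $W_j$ and $W_k$ is at most $-1.92\sqrt{\log V/d}$. They are pairwise independent by rotation invariance. Each has probability at least
$$\Pr\big[\mathcal N(0,1)\le-1.95\sqrt{\log V}\big]-\Pr\big[\|W_k\|>1.01\sqrt d\big]\ \ge\ V^{-1.91}$$
for large $V$. The expected number of such pairs diverges, so by Chebyshev's inequality one exists. Relabel it as $\{1,2\}$. Then $\langle W_1,W_2\rangle\le-1.9\tau$, while every head–tail inner product exceeds $-1.8\tau$.

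**Step 2: Control the Tail**

The singular values of $W$ lie within $\sqrt V\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence $\|W^\top W/V-I\|_2=o(1)$. The mean of all rows has expected squared norm $d/V=o(1)$. Deleting any two rows changes both quantities by $o(1)$. The tail mean $\bar W$ therefore satisfies
$$\|\bar W\|=o(1),\qquad\Big\|\frac1V\sum_{k\ge3}(W_k-\bar W)(W_k-\bar W)^\top-I\Big\|_2=o(1). \tag{12}$$

**Step 3: Check (A) and (B)**

Fix an order $(i,j)$, and let $\nu$ be uniform on the tail. For $k\ne j$, the $k$th entry of $d\,K(e_j-\nu)$ is $\langle W_k,W_j\rangle+o(\sqrt d)$. Its $j$th entry is $(2+o(1))d$. Step 1 now gives (A).

For $t\in[-1,1]$, put $v=tW_i-W_j$ and define the zero-sum vector
$$y_i=-\frac1V,\qquad y_j=\frac1V,\qquad y_k=\frac{\langle W_k-\bar W,v\rangle}{V}\quad(k\ge3).$$
Every entry is $O(d/V)=o(1)$, and Eq. (12) gives $\|W^\top y-v\|=o(\sqrt d)$. Thus $(Ky)_k=\langle W_k,v\rangle/d+o(1)$, uniformly in $t$. This equals $t+o(1)$ at $i$, $-1+o(1)$ at $j$, and $o(1)$ on the tail. By the intermediate value theorem, some $t$ makes the $i$th entry equal to the tail maximum. This gives (B). □

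### A.6 Proof of Theorem 5 (Obstruction from Autoregression)

**Step 1: Restrict to Three Coordinates**

First let $H=2$, and put $g=(1,-\frac1{V-1},\dots,-\frac1{V-1})$. Use logits $t(e_1-e_2)$ at the empty prefix, $ag$ after token 1, $bg$ after token 2, and zero elsewhere. Write $\alpha_i$ for the first-token probabilities and $q_{ij}$ for the response probabilities. Note that $\alpha_1=e^{2t}\alpha_2$.

Suppose the logits have zero-sum velocities $\zeta$ at the empty prefix and $\zeta^{(i)}$ after token $i$. The gradient $\nabla q_{ij}$ has components $q_{ij}(e_i-\alpha)$ and $q_{ij}(e_j-q(\cdot\mid i))$ in these two blocks, and is zero elsewhere. Substitution shows that $R_{ij}=\zeta_i/\alpha_i+\zeta_j^{(i)}/q_{ij}$ satisfies the equality in Eq. (7). For our paths, with $j\ge2$,
$$R_{11}=\frac{t'}{\alpha_1}+\frac{a'}{q_{11}},\qquad R_{1j}=\frac{t'}{\alpha_1}-\frac{a'}{(V-1)q_{1j}},$$
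$$R_{21}=-\frac{t'}{\alpha_2}+\frac{b'}{q_{21}},\qquad R_{2j}=-\frac{t'}{\alpha_2}-\frac{b'}{(V-1)q_{2j}}.$$
All other entries are zero.

**Step 2: Choose the Teacher**

Once the loop below is fixed, let $p_{11}=p_{21}=\pi\in(\frac13,\frac12)$ and spread the remaining mass evenly. As in Lemma 2, choose $\pi$ so that all other responses are over-allocated throughout the loop and no endpoint has a tie.

For $t\ge0$, we have $q_{21}\le\alpha_2\le1/V<\pi$, so response $21$ is under-allocated. It is therefore enough that *i)* $R_{21}$ is a largest entry of $R$, and *ii)* either $q_{11}>\frac12$, or $R_{11}$ is a largest entry among the rest.

Fix $c>0$ such that $q_{11}>\frac12$ whenever $t,a\ge c$. Put $M=1+e^{2c}$, and take $T$ large.

**Step 3: Build Half of the Loop**

We move from $(t,a,b)=(0,\,5T,\,c+cM)$ to $(0,\,c+cM,\,5T)$ along four arcs.

1. *Raise $t$ from $0$ to $4T$, with $t'=1$, $a'=0$ and $b'=1+e^{-2t}$.* Then $R_{21}\ge e^{-2t}/\alpha_2=1/\alpha_1=R_{11}=R_{1j}$. All other entries are nonpositive. The coordinate $b$ grows by less than $4T+\frac12$.

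2. *Keep $t=4T$, lower $a$ from $5T$ to $c$, and raise $b$ by $1$, linearly in unit time.* Here $q_{11}>\frac12$ and $R_{21}\ge1/\alpha_2\ge e^{8T}$. Since $V\ge3$, we have $q_{1j}\ge V^{-2}e^{-aV/(V-1)}\ge V^{-2}e^{-7.5T}$. Hence $R_{1j}\le5TV^2e^{7.5T}<R_{21}$ for large $T$. All other entries are nonpositive, so this certificate is strict.

3. *Lower $t$ from $4T$ to $c$ with $t'=-1$, keep $a=c$, and raise $b$ linearly to $5T-2cM$.* This is an increase of $b$ for large $T$, because $b\le4T+c+cM+\frac32$ after arc 2. Here $q_{11}>\frac12$ and $R_{21}\ge1/\alpha_2\ge R_{2j}$. All other entries are nonpositive.

4. *Lower $t$ from $c$ to $0$, with $t'=-1$, $a'=M$ and $b'=2M$.* Since $a\ge c$ and $\alpha_1\ge1/V$, we have $q_{11}\ge1/(2V)$. Therefore
$$R_{21}\ \ge\ 2MV\ \ge\ R_{11}\ \ge\ \frac{e^{2c}}{\alpha_1}\ \ge\ \frac1{\alpha_2}\ \ge\ R_{2j}.$$
All other entries are nonpositive.

**Step 4: Close the Loop**

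Exchanging the first tokens 1 and 2 preserves the teacher and sends $(t,a,b)$ to $(-t,b,a)$. The images of the four arcs lead back to the starting point and have certificates by symmetry. Lemma 1 proves the case $H=2$.

For $H>2$, keep all later logits at zero and let the teacher continue uniformly after position two. Each response then has the same allocation sign as its two-token prefix. Give it that prefix's value of $R$. The probabilities of the continuations of a prefix sum to the probability of that prefix for all parameters, and so the same holds for their gradients. Thus Eq. (7) still holds, and Lemma 1 applies again. □
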